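\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{{\cal H}}
\newcommand{\F}{{\cal F}}
\newcommand{\V}{{\cal V}}
\newcommand{\J}{{\bf J}}
\newcommand{\B}{{\bf B}}
\newcommand{\x}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{The best potential in a discrete space:\\ threshold and critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direction with components $\pm1$ is learned from $\alpha N$ unlabelled patterns by minimizing a potential over binary vectors, or by sampling at positive temperature. Replica symmetric theory predicts that the best minimizer starts to learn at $\pi\alpha_G/2$, where $\alpha_G$ is the threshold of Gibbs learning. For a continuous transition we prove that it starts at $\alpha_G$, and that the overlap of the best potential is of exact order $(\alpha-\alpha_G)^{3/4}$. This is a vanishing fraction of the overlap of the best binary vector, which is of order $(\alpha-\alpha_G)^{1/2}$. No assumption on replica symmetry is made.
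\end{abstract}

A basic question in the statistical mechanics of learning is how well one can do by minimizing a cost function, when the cost is chosen optimally. For continuous parameters, mean field calculations show that an optimal potential can reproduce the Bayes performance~\cite{KC,VR,AG}, and replica symmetric (RS) formulas for non-convex costs have been proved under a stability condition~\cite{Vil}. Discrete parameters are harder. Their low temperature states are expected to break replica symmetry, in a way that depends on the very potential one wants to optimize. Copelli, Van den Broeck and Opper~\cite{CVO} posed this optimization problem for unsupervised learning of a binary direction, and treated it in the RS approximation. Here we treat it rigorously at the onset of learning. Both the threshold and the exponent turn out to differ from the RS prediction.

We begin with the model~\cite{WN,VR,CVO}. Let $\V$ be the class of smooth functions on $\mathbb R$ whose derivatives of every order $\ge1$ are bounded. Throughout, $z$ is an independent standard normal variable. Fix an even $U\in\V$ with $\E e^{-U(z)}=1$. The direction $\B$ is uniform on $\{\pm1\}^N$. Given $\B$, the $p=\lfloor\alpha N\rfloor$ patterns $\x^\mu$ are independent, with density $\exp[-U(\B\cdot\x/\sqrt N)]$ with respect to the standard Gaussian measure (in~\cite{CVO} the reference measure is the sphere). The projection $t=\B\cdot\x/\sqrt N$ then has density $P^*(t)=(2\pi)^{-1/2}e^{-t^2/2-U(t)}$, and the orthogonal components are normal. We write
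\[
u_*=-U',\qquad b=\E t^2,\qquad \kappa=b-1,\qquad \alpha_G=\kappa^{-2},
\]
and assume $\kappa\ne0$. By gauge symmetry we may compute with $\B=(1,\dots,1)$.

A potential $V\in\V$, independent of $N$, defines on $\{\pm1\}^N$ the Hamiltonian
\[
\Ham(\J)=\sum_\mu V(\lambda^\mu),\qquad \lambda^\mu=\J\cdot\x^\mu/\sqrt N .
\]
The estimate $\J$ is a Boltzmann sample at temperature $T>0$, or any minimizer of $\Ham$ at $T=0$. Its performance is $R(\J)=\J\cdot\B/N$. At $T=0$ we require $V$ to be \emph{nowhere flat}, meaning $V'\ne0$ almost everywhere. Some such condition is needed, since for $V=0$ the vector $\B$ is itself a minimizer.

Gibbs learning ($V=U$, $T=1$) is described in~\cite{CVO} by the equation $R_G=F_B^2(\F(\sqrt{R_G}))$, where
\begin{equation}\label{F}
F_B^2(x)=\E\tanh(xz+x^2),\qquad
\F^2(\rho)=\alpha\,\E\big(\E[u_*(t)\,|\,\omega]\big)^2,\qquad \omega=\rho t+\sqrt{1-\rho^2}\,z .
\end{equation}
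Both functions are continuous, and positive away from the origin. Taylor expansion gives
\begin{equation}\label{Fexp}
F_B^2(x)=x^2-x^4+O(x^6),\qquad \F^2(\rho)=\alpha\big(\kappa^2\rho^2-\kappa^3\rho^4+O(\rho^6)\big).
\end{equation}
We call the transition \emph{continuous} if
\begin{equation}\label{cont}
F_B(\F(\rho))<\rho\quad\mbox{for all }0<\rho\le1\mbox{ when }\alpha=\alpha_G .
\end{equation}
The standard example is a mixture of two unit Gaussian clusters centred at $\pm a\B/\sqrt N$. There $\kappa=a^2$ and $\F^2(\rho)=\alpha a^2F_B^2(a\rho)$, so eq.~\ref{cont} holds for every $a>0$, because $F_B(x)<x$.

Put $\alpha=(1+\eps)\alpha_G$. For small $\eps$ the formulas of~\cite{CVO} give $R_G\simeq\eps/b$, and $R_{bb}\simeq\sqrt{2\eps/\pi b}$ for the best binary vector. They also predict that the minimizer of the optimal potential has zero overlap up to $\alpha=\pi\alpha_G/2$, followed by a square root rise. Our result replaces this last prediction.

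\begin{theorem}
Assume eq.~\ref{cont}. There are $c_-,c_+,\eps_0>0$, depending only on $U$, such that the following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_G$, then $R(\J)\to0$ in probability, for every $V$ and $T\ge0$.
\item[(b)] If $0<\eps<\eps_0$, then $|R(\J)|\le c_+\eps^{3/4}$ with probability tending to one, for every $V$ and $T\ge0$.
\item[(c)] If $0<\eps<\eps_0$, there is a nowhere flat $V$ whose minimizers all satisfy $|R(\J)|\ge c_-\eps^{3/4}$, with probability tending to one.
\item[(d)] For every $\alpha>\alpha_G$ there are $r_0>0$ and a nowhere flat $V$ whose minimizers all satisfy $|R(\J)|\ge r_0$, with probability tending to one. This part does not need eq.~\ref{cont}.
\end{enumerate}
\end{theorem}

The closest earlier results concern one fixed Hamiltonian, that of the Sherrington--Kirkpatrick model with a ferromagnetic bias. Toulouse~\cite{Tou} argued that replica symmetry breaking moves its ferromagnetic boundary to the spectral threshold, and this was applied to maximum likelihood synchronization in~\cite{JMR}. Heuristically, the small field law $q_{\min}\propto h^{2/3}$ of~\cite{PT} leads to a magnetization exponent $3/4$ in that model. Rigorous results on its phase boundary and small field laws are in~\cite{Pei1,Pei2}. Free energies of perceptron models with general potentials are studied in~\cite{OAI,CM}. We use none of these results. What is needed here is a bound that is uniform over all potentials, whatever their pattern of symmetry breaking, and a potential that attains it.

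\medskip
We start from the free energy at fixed overlap. For $T>0$ we absorb $1/T$ into $V$. Let $Z(I)$ be the sum of $e^{-\Ham(\J)}$ over the vectors with $R(\J)\in I$, let $Z=Z([-1,1])$, and let $\langle\cdot\rangle$ be the Boltzmann average. We write $R_{12}=\J^1\cdot\J^2/N$ for two samples, and w.h.p.\ for ``with probability tending to one''.

The pattern matrix has operator norm at most $C\sqrt N$ w.h.p. Hence any $\theta N$ patterns contribute at most $C\sqrt\theta N$ to $\Ham$, uniformly in $\J$. Also, adding a pattern multiplies a partition function by $\langle e^{-V(\lambda)}\rangle$. By Jensen's inequality, the logarithm of this factor has bounded exponential moments given the other patterns. Bernstein's inequality for martingales therefore gives
\begin{equation}\label{conc}
\Pr\big(|\ln Z(I)-\E\ln Z(I)|\ge sN\big)\le2e^{-c_Vs^2N},\qquad 0<s\le1 .
\end{equation}
The same bound holds after adding any deterministic function to $\Ham$.

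Every sequence of sizes has a subsequence along which $N^{-1}\E\ln Z(I)$ converges for all rational open intervals $I$. We call $\varphi(r)=\inf_{I\ni r}\lim N^{-1}\E\ln Z(I)$ a \emph{profile}. It is upper semicontinuous. Let $k$ be continuous and consider the Hamiltonian $\Ham-Nk(R(\J))$ along this subsequence. By eq.~\ref{conc} and a finite covering, a closed set of overlaps containing no maximizer of $\varphi+k$ has exponentially small expected weight. Our task is thus to locate the maximizers of profiles.

Three known tools will be used.

(i) Let $\nu$ be a probability measure on $[s_0,s_1]$, write $\nu(s)=\nu([s_0,s])$, and let $f\in\V$. The associated \emph{Parisi system} is
\[
\partial_s\Phi+\tfrac12\big(\Phi''+\nu(s)\Phi'^2\big)=0,\quad \Phi(s_1,\cdot)=f,\qquad
dX_s=\nu(s)\Phi'(s,X_s)\,ds+dW_s ,
\]
where primes are space derivatives and $W$ is Brownian motion. The space derivatives of $\Phi$ are bounded and Lipschitz in $s$, uniformly in $\nu$. They depend continuously on $\nu$, and $|\Phi'|\le\sup|f'|$. The process $\Phi'(s,X_s)$ is a martingale, and along $X_s$
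\begin{equation}\label{ito}
\frac{d}{ds}\E\Phi'^2=\E\Phi''^2,\qquad \frac{d}{ds}\E\Phi''=-\nu(s)\,\E\Phi''^2 .
\end{equation}
See~\cite{AC,JT}, where $f=\ln\cosh$; the arguments for these facts use only the bounds on the derivatives of $f$.

(ii) Add to a Hamiltonian the perturbation $N^{1/3}\sum_{n\ge1}2^{-n}x_nG_n$, where the $G_n$ are independent centred Gaussian fields with covariance $R_{12}^n$. If $\ln Z$ has fluctuations $O(\sqrt N)$, the Ghirlanda--Guerra identities hold in the limit, on average over independent uniform $x_n\in[1,2]$~\cite[Thm.~3.2]{Pan}. The perturbation is $o(N)$ uniformly in $\J$, in probability.

(iii) Suppose that the overlap array converges to a limit obeying these identities, and let $\zeta$ be the limit law of $R_{12}$. Let $y$ be a conditionally centred Gaussian field with bounded covariance $C_{12}$. Suppose that $C_{11}\to s_1$ and $C_{12}-Q(R_{12})\to0$ in probability, with $Q$ continuous and nondecreasing. Then $Q\ge0$ on the support of $\zeta$. Reweight the measure by $e^{f(x+y)}$, and let $(\Phi,X)$ be the system on $[0,s_1]$ with $X_0=x$ and with $\nu$ the image of $\zeta$ under $Q$. After reweighting, the overlap array has the same limit, $x+y$ converges in law to $X_{s_1}$, and for continuous $w$
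\[
\E\big\langle w(R_{12})f'(x+y^1)f'(x+y^2)\big\rangle\to\int w(q)\,\E\Phi'(Q(q),X_{Q(q)})^2\,\zeta(dq).
\]
Independent reweightings contribute independent copies of $X$, so the expectations factorize (under the integral, for two replicas). This is the calculus of Ruelle cascades. The limit array is a limit of finite cascades~\cite[Thms.~2.13--2.17]{Pan}, for which the formulas follow from the invariance property~\cite[Thm.~4.4]{Pan}, and both sides are continuous in the array~\cite[Thm.~1.3]{Pan}. See also~\cite{AJ}.

With these tools, the cavity method gives the exact form of the saddle point equations of~\cite{CVO}.

\begin{lemma}\label{saddle}
Let $\varphi$ be a profile of $V\in\V$. Suppose that $R$ is the unique maximizer of $\varphi+k$, where $k(r)=hr-K(r-R)^2$. Then there is a probability measure $\zeta$ on $[R^2,1]$ with the following properties. Let $q_0$ be the smallest point of its support. Let $(\Phi,X)$ be the system on $[R^2,1]$ with measure $\zeta$, $f=-V$ and $X_{R^2}=Rt$, and put
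\begin{equation}\label{conj}
Q(q)=\alpha\,\E\Phi'(q,X_q)^2,\qquad \hat R=\alpha\,\E\big[u_*(t)\Phi'(q_0,X_{q_0})\big].
\end{equation}
Let $(\Psi,Y)$ be the system on $[0,Q(1)]$ with $f=\ln\cosh$, $Y_0=\hat R+h$, and measure $\hat\zeta$, the image of $\zeta$ under $Q$. Then
\begin{equation}\label{sp}
R=\Psi'(0,Y_0),\qquad q=\E\Psi'(Q(q),Y_{Q(q)})^2\quad\mbox{for all }q\in{\rm supp}\,\zeta .
\end{equation}
Moreover, $\zeta$ and $Q(1)$ are subsequential limits of the law of $R_{12}$ and of $N^{-1}\sum_\mu V'(\lambda^\mu)^2$, for Hamiltonians that differ from $\Ham-Nk(R(\J))$ by $o(N)$, uniformly in $\J$.
\end{lemma}

\begin{proof}
Let $\sf S$ be the system with Hamiltonian $\Ham-Nk(R(\J))$ and the perturbation (ii). Let ${\sf S}_1$ be $\sf S$ without its last two patterns. Let ${\sf S}_2$ be the analogous system on $\sigma=(J_2,\dots,J_N)$. Its variables $\lambda_\circ^\mu,t_\circ^\mu,R_\circ$ are $\lambda^\mu,t^\mu,R(\J)$ with the term $j=1$ omitted. Its patterns have density proportional to $e^{-U(t_\circ)}$ with respect to the Gaussian measure. By (ii) and eq.~\ref{conc}, we can choose the $x_n$ (depending on $N$) and a subsequence such that the overlap arrays of both ${\sf S}_1$ and ${\sf S}_2$ converge and obey the identities. In $\sf S$ and ${\sf S}_1$ we have $R(\J)\to R$ in probability.

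Restoring a pattern reweights ${\sf S}_1$ by $\exp[-V(R(\J)t+y(\J))]$, where $y$ has covariance $R_{12}-R(\J^1)R(\J^2)$. We may replace $R(\J)$ by $R$ and apply (iii), given $t$, with the function $q\mapsto q-R^2$. Thus ${\sf S}_1$ and $\sf S$ have the same limit $\zeta$, supported in $[R^2,1]$. Put $u=-V'$. For bounded Lipschitz $w$ we obtain, in probability in $\sf S$,
\begin{equation}\label{lln}
\frac1N\sum_\mu w(t^\mu,\lambda^\mu)\to\alpha\,\E w(t,X_1),\qquad
\frac1N\sum_\mu u(\lambda^\mu(\J^1))\,u(\lambda^\mu(\J^2))-Q(R_{12})\to0 .
\end{equation}
Indeed, by symmetry between patterns, the mean squares of these differences involve only the two restored patterns, and they vanish by the factorization in (iii). For $w=u_*(t)u(\lambda)$ the limit is $\hat R$, by the martingale property.

We now restore the first component, after two harmless changes to $\sf S$. First, replace its perturbation by that of ${\sf S}_2$. The covariances differ by $O(N^{-1/3})$, so by Gaussian interpolation bounded replica averages change by $o(1)$. Second, take the truncated patterns as in ${\sf S}_2$, and put $\xi_1^\mu=\gamma_\mu+u_*(t_\circ^\mu)/\sqrt N$ with independent standard normal $\gamma_\mu$.

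The second change is $o(1)$ in total variation. To see this, use as reference the law in which the truncated patterns are as in ${\sf S}_2$ and the $\xi_1^\mu$ are independent standard normal. The true law has density proportional to $\exp\sum_\mu[U(t_\circ^\mu)-U(t_\circ^\mu+\xi_1^\mu/\sqrt N)]$. The new law has density $\exp\sum_\mu[u_*(t_\circ^\mu)\xi_1^\mu/\sqrt N-u_*(t_\circ^\mu)^2/2N]$. By Taylor's formula and the law of large numbers, the two logarithms differ by a deterministic constant plus a term vanishing in probability. Both densities have mean one and bounded second moment. So the constant tends to zero and the densities agree asymptotically in $L^1$.

After these changes, $\sf S$ is ${\sf S}_2$ with an extra spin $J_1$, reweighted by the exponential of
\[
J_1\Big[y(\sigma)+\frac1N\sum_\mu u_*(t_\circ^\mu)u(\lambda_\circ^\mu)+k'(R_\circ)\Big]+\frac1{2N}\sum_\mu u'(\lambda_\circ^\mu)\gamma_\mu^2+o(1),
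\]
where $y(\sigma)=N^{-1/2}\sum_\mu\gamma_\mu u(\lambda_\circ^\mu)$. The exact exponent is $J_1y+O(1+|\gamma|^2/N)$, so the weight has bounded moments of every positive and negative order. By the Schwarz inequality, two-replica events that are negligible in $\sf S$ are negligible in ${\sf S}_2$. Hence eq.~\ref{lln} and $R_\circ\to R$ hold in ${\sf S}_2$.

The bracket is therefore $y+\hat R+h+o(1)$, and the next term tends to a constant. The moment bounds allow us to drop the errors. Summing over $J_1$ gives the weight $\cosh(Y_0+y)$, and (iii) applies with the function $Q$. It shows that ${\sf S}_2$ also has limit $\zeta$, that $\E\langle J_1\rangle\to\Psi'(0,Y_0)$, and that
\[
\E\langle w(R_{12})J_1^1J_1^2\rangle\to\int w(q)\,\E\Psi'(Q(q),Y_{Q(q)})^2\,\zeta(dq).
\]
By symmetry between components in the original $\sf S$, these limits equal $R$ and $\int w(q)q\,\zeta(dq)$. Since $w$ is arbitrary and the integrands are continuous, eq.~\ref{sp} follows.
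\end{proof}

Suppose $R>0$, and put
\[
\rho=R/\sqrt{q_0},\qquad \hat q_0=Q(q_0),\qquad \psi=\Psi'(\hat q_0,\cdot).
\]
Neither diffusion has a drift before the first point of its measure. So $X_{q_0}=\sqrt{q_0}\,\omega$, with $\omega$ as in eq.~\ref{F}, and
\begin{equation}\label{first}
R=\E\psi(Y_0+\sqrt{\hat q_0}\,z),\qquad q_0=\E\psi(Y_0+\sqrt{\hat q_0}\,z)^2,\qquad |\hat R|\le\sqrt{\hat q_0}\,\F(\rho).
\end{equation}
The inequality is the Schwarz inequality applied to eq.~\ref{conj}.

The RS calculation of~\cite{CVO} corresponds to $q_0=1$ and $\psi={\rm sign}$, and the factor $\pi/2$ is the price of this nonlinearity. A potential can avoid that price by making $q_0$ small, so that $\psi$ is probed only where it is nearly linear. But it then loses the factor $\sqrt{q_0}$ in $R=\rho\sqrt{q_0}$. The exponent $3/4$ comes from this trade-off.

\medskip
We turn to the upper bounds. The key point is that no pattern of symmetry breaking can make $\psi$ too close to linear. (Other shape properties of the Parisi equation are proved in~\cite{Ho,BM}.)

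\begin{lemma}\label{shape}
In every Parisi system with $f=\ln\cosh$, each function $\Psi'(s,\cdot)$ is odd and increasing, and $\arcsin\Psi'(s,\cdot)$ is concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Oddness is clear. Integrating eq.~\ref{ito} from $(s,x)$ to the final time, and using $0\le\nu\le1$, gives $0<\Psi''\le1-\Psi'^2$. Thus $g=\arcsin\Psi'$ satisfies $0<g'\le\cos g$ and $\cos g\ge1/\cosh x$.

By continuity we may assume that $\nu$ is a step function. In the reversed time $\bar s=s_1-s$,
\[
\partial_{\bar s}g=\tfrac12g''-\tfrac12g'^2\tan g+\nu g'\sin g .
\]
Differentiating twice, we find for $v=g''$
\begin{align*}
\partial_{\bar s}v={}&\tfrac12v''+(\nu\sin g-g'\tan g)\,v'+\big(3\nu g'\cos g-\tfrac52g'^2\sec^2g\big)\,v\\
&-(g'^4\sec^2g+v^2)\tan g-\nu g'^3\sin g .
\end{align*}
The coefficients in the first line are bounded, and the second line is nonpositive for $x\ge0$. We have $v=0$ at $x=0$, and $|v|\le C\cosh x$ because $\Psi'''$ is bounded. Initially $v=-\tanh x/\cosh x\le0$. The maximum principle on the half line, applied on each step of $\nu$, gives $v\le0$.
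\end{proof}

\begin{lemma}\label{bound}
Assume eq.~\ref{cont}, and let $\alpha\le(1+\eps)\alpha_G$ with $0\le\eps\le1$. Let $f$ be odd and increasing, with $\arcsin f$ concave on $[0,\infty)$. Put $R=\E f(x+z)$, $q_0=\E f(x+z)^2$ and $\rho=R/\sqrt{q_0}$. If $R>0$ and $x\le\F(\rho)$, then $\eps>0$ and $R\le C\eps^{3/4}$, where $C$ depends only on $U$.
\end{lemma}

\begin{proof}
Note that $x>0$, and write $y=x+z$. Every odd $f$ satisfies $\E f(y)=\E f(y)\tanh(xy)$. Hence $\rho=F_B(x)\cos\theta$, where $\theta$ is the angle in $L^2$ between $f(y)$ and $\tanh(xy)$.

At $\alpha_G$, eq.~\ref{Fexp} gives $F_B^2(\F(\rho))=\rho^2-b\rho^4+O(\rho^6)$. By eq.~\ref{cont} and compactness, this function is at most $\rho^2(1-c\rho^2)$ on $[0,1]$, for some $c>0$. Now $F_B^2$ is increasing and $1$-Lipschitz in $x^2$, while $\F^2$ is proportional to $\alpha$ and at most $C\rho^2$. At load $\alpha$ we therefore get
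\[
1\le(1-c\rho^2+C\eps)\cos^2\theta .
\]
So $\eps>0$, and $\rho^2$, $x^2$ and $\sin^2\theta$ are all $O(\eps)$.

The angle between $\tanh(xy)$ and $y$ is $O(x^2)$. Hence $\E(f(y)-ay)^2\le C\eps q_0$ for some $a$. The density of $y$ is bounded below on $[1,4]$, so
\[
\int_1^2\big(2f(s)-f(2s)\big)^2ds\le C\eps q_0 .
\]
On the other hand, concavity gives $\arcsin f(2s)\le2\arcsin f(s)$. If $f(s)\le1/\sqrt2$, this yields $f(2s)\le2f(s)\sqrt{1-f(s)^2}\le2f(s)-f(s)^3$. If $f(s)>1/\sqrt2$, then $f(2s)\le1\le2f(s)-f(s)^3$. The integral is thus at least $f(1)^6$.

Finally $f$ is itself concave on $[0,\infty)$, so $|f(s)|\le f(1)(1+|s|)$ and $q_0\le Cf(1)^2$. Altogether $q_0^3\le C\eps q_0$. Hence $q_0\le C\sqrt\eps$ and $R^2=\rho^2q_0\le C\eps^{3/2}$.
\end{proof}

Parts (a) and (b) for $T>0$ follow. Let $R\ne0$ maximize a profile. Replacing $V(\lambda)$ by $V(-\lambda)$ if necessary, take $R>0$, and apply Lemma~\ref{saddle} with $h=0$, $K=1$. Eq.~\ref{first} forces $\hat q_0>0$, since otherwise $\hat R=0$ and $R=0$. Lemma~\ref{bound} then applies to $f(s)=\psi(\sqrt{\hat q_0}\,s)$ and $x=\hat R/\sqrt{\hat q_0}$.

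For $T=0$, consider a minimizer of largest overlap (the smallest overlap is handled by reflection). Suppose that a limit law of this overlap has a point $R_*>0$ in its support. Along a further subsequence, $\beta V$ has a profile $\varphi_\beta$ for every integer $\beta$. Since $Z\le2^Ne^{-\beta\min\Ham}$, eq.~\ref{conc} gives $\varphi_\beta(R_*)\ge\max\varphi_\beta-\ln2$.

Let $R$ maximize $\varphi_\beta(r)-\beta(r-R_*)^2$. Then $\beta(R-R_*)^2\le\ln2$. Lemma~\ref{saddle} applies to $\beta V$ with $K=2\beta$ and $h=-2\beta(R-R_*)=O(\sqrt\beta)$. Let $\beta\to\infty$. If $\hat q_0/\beta\to\infty$, then $Y_0/\sqrt{\hat q_0}\le\F(\rho)+o(1)$, with $\rho\ge R\to R_*$. Lemma~\ref{bound} then applies at every load slightly above $\alpha$, and gives the required bound on $R_*$.

It remains to exclude $\hat q_0=O(\beta)$ along a subsequence, in which case $Y_0=O(\sqrt\beta)$. For each $\J$ the $\lambda^\mu$ are independent, with density at most $Ce^{C|\lambda|-\lambda^2/2}$. As $V$ is nowhere flat, a union bound gives a $\delta>0$ such that, w.h.p., every $\J$ has $|V'(\lambda^\mu)|>\delta$ for half of the patterns. Thus $Q(1)\ge c\beta^2$. Also, by eq.~\ref{ito},
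\[
\int_0^{Q(1)}\hat\zeta(s)\,ds=\int_{R^2}^1\zeta(q)\,dQ(q)=\alpha\,\E\Phi''(R^2,Rt)-\alpha\,\E\Phi''(1,X_1)=O(\beta).
\]
Here we used $\E\Phi''(R^2,Rt)=R^{-1}\E[(t-u_*(t))\Phi'(R^2,Rt)]$, which is an integration by parts. It follows that the drift of $Y$ is $O(1/\beta)$ up to time $s=\beta^{3/2}$. By Girsanov's theorem, $Y_s$ is within $o(1)$ of $Y_0+W_s$ in total variation, and hence of $W_s$. Since $\Psi'(s,\cdot)$ is odd and bounded, $R=\E\Psi'(s,Y_s)\to0$. This contradicts $R\to R_*$, and completes the proof of (a) and (b).

\medskip
Next we show that the exponent is attained, first at positive temperature. The idea is to cool the Gibbs ensemble by an amount of order $\sqrt\eps$. Take $V(\lambda)=U(\lambda)+s\,e^{-\lambda^2}$, and let $1+\kappa_V$ be the variance of the density proportional to $e^{-\lambda^2/2-V(\lambda)}$. At $s=0$ we have $\kappa_V=\kappa$ and $d\kappa_V/ds=-{\rm Cov}(t^2,e^{-t^2})>0$. So we can choose $s=O(\sqrt\eps)$ such that
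\begin{equation}\label{tau}
\sqrt\alpha\,|\kappa_V|=1+\tau,\qquad \tau=c_0\sqrt\eps .
\end{equation}

\begin{lemma}\label{lower}
Assume eq.~\ref{cont}. There are $c_0,c_-\in(0,1]$ such that, for small $\eps$, no profile of this potential has a maximizer in $[-r_0,r_0]$, where $r_0=c_-\eps^{3/4}$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $\eps\to0$, and all estimates are uniform in $c_0,c_-\le1$. Profiles of $V$ are even. Suppose that $\varphi$ has a maximizer in $[0,r_0]$.

If this maximizer is positive, call it $R$ and put $h=0$. If it is zero, let $R$ maximize $\varphi(r)+\eps^2(r_0r-r^2)$. Then $0\le R\le r_0$, and we put $h=\eps^2(r_0-2R)$. In both cases Lemma~\ref{saddle} applies with $K=2\eps^2$. The value $R=0$ is impossible, since it would give $\hat R=0$, $h>0$ and $R=\Psi'(0,h)>0$. We thus have a solution of eqs.~\ref{conj} and~\ref{sp} with
\[
0<R\le r_0,\qquad -\eps^2R\le h\le\eps^2 .
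\]
Let $q_1$ be the largest point of the support of $\zeta$, and let $\bar q$ be the mean of $\zeta$.

We first show that $q_1=o(1)$. For $V=U$ and $\alpha=\alpha_G$, the proof of (a) shows that every profile has $0$ as its only maximizer. So for each $\eta>0$ there is $\delta>0$ with $\E\langle{\bf 1}\{|R(\J)|\ge\eta\}\rangle\le e^{-\delta N}$ for large $N$. This Boltzmann measure is the posterior of $\B$, so the same bound holds for $R_{12}$. The Hamiltonians that define $\zeta$ differ from this one by at most $C\sqrt\eps N$, uniformly in $\J$, w.h.p. For small $\eps$ the event $|R_{12}|\ge\eta$ therefore remains negligible, and $q_1\le\eta$.

The functions $\Phi$ and $\Psi$ are even in space, with uniformly bounded derivatives. Since $\zeta(q)=1$ for $q\ge q_1$,
\begin{equation}\label{top}
\Phi(q_1,x)=\ln\E e^{-V(x+\sqrt{1-q_1}\,z)},\qquad \Psi'(Q(q_1),x)=\tanh x .
\end{equation}
For $q\in[q_0,q_1]$ we have $R^2\le q$ and drifts of size $O(|x|)$, so $\E X_q^{2n}=O(q^n)$ and $Q(q)=O(q)$. Eq.~\ref{top} then gives $\Psi''(0,0)=1+o(1)$. Hence $Y_0=(1+o(1))R$ and $\E Y_{Q(q)}^{2n}=O(q^n)$. Consequently
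\[
A_q=\Phi''(q,X_q),\qquad \hat A_q=\Psi''(Q(q),Y_{Q(q)})
\]
have means $\kappa+o(1)$ and $1+o(1)$, and variances $O(q^2)$. Define
\[
\Lambda(q)=\alpha\,(\E A_q)^2(\E\hat A_q)^2=1+o(1).
\]
We claim that
\begin{align}
d\Lambda/dq&=-(2b+o(1))\,\zeta(q)\quad\mbox{on }[q_0,q_1],\label{L1}\\
q_1-q_0&=\int_{q_0}^{q_1}\big(\Lambda(q)+O(q^2)\big)\,dq,\label{L2}\\
\Lambda(q_0)&=1-(b+o(1))\rho^2+O(q_0^2),\qquad \rho=o(1),\label{L3}\\
\Lambda(q_1)&=1+(2+o(1))\tau-(2b+o(1))q_1,\label{L4}\\
\Lambda(q_0)&\le1-\eps/2 .\label{L5}
\end{align}

By eq.~\ref{ito}, $dQ/dq=\alpha\E A_q^2=1+o(1)$. So $\hat\zeta(Q(q))=\zeta(q)$, and the logarithmic derivatives of $|\E A_q|$ and $\E\hat A_q$ are $-(\kappa+o(1))\zeta(q)$ and $-(1+o(1))\zeta(q)$. This is eq.~\ref{L1}. The right side of the second equation in~\ref{sp} has derivative $\alpha\E A_q^2\,\E\hat A_q^2$, and that equation holds at both $q_0$ and $q_1$. This is eq.~\ref{L2}.

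For eq.~\ref{L3}, expand $\Phi'(q_0,\cdot)$ to third order. The variable $X_{q_0}$ has variance $q_0(1+\kappa\rho^2)$ and fourth cumulant $O(R^4)$, which gives
\[
\hat q_0=\alpha(\E A_{q_0})^2\,q_0(1+\kappa\rho^2)+O(q_0^3+R^4).
\]
By eq.~\ref{first}, $q_0-R^2$ is the variance of $\psi(Y_0+\sqrt{\hat q_0}\,z)$. The Gaussian Poincar\'e inequality and its converse place this variance between $\hat q_0(\E\hat A_{q_0})^2$ and $\hat q_0\E\hat A_{q_0}^2$. Dividing by $q_0$, we get
\[
1-\rho^2=\Lambda(q_0)(1+\kappa\rho^2)+O(q_0^2+R^2).
\]
Since $\Lambda=1+o(1)$, $b>0$ and $R^2=\rho^2q_0$, eq.~\ref{L3} follows.

For eq.~\ref{L4}, note that $\E\hat A_{q_1}=1-q_1$ by eqs.~\ref{sp} and~\ref{top}. Let $\kappa_4$ be the fourth derivative of $\ln\E e^{-V(x+z)}$ at $x=0$. Expanding eq.~\ref{top} with the heat equation gives
\[
\Phi''(q_1,x)=\kappa_V-\kappa_V^2q_1+\tfrac12\kappa_4(x^2-q_1)+O(q_1^2+x^4).
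\]
By It\^o's formula $\E X_{q_1}^2=q_1+\kappa R^2+O(q_1^2)$, and $R^2=o(q_1)$ by eq.~\ref{L3}. Thus $\E A_{q_1}=\kappa_V(1-\kappa_Vq_1)+o(q_1)$, and eq.~\ref{tau} gives eq.~\ref{L4}.

For eq.~\ref{L5}, the martingale property gives $\hat R=\alpha\E[u_*(t)\Phi'(R^2,Rt)]$. Also $\E A_{q_0}=\E\Phi''(R^2,Rt)$, $\E\hat A_{q_0}=\Psi''(0,Y_0)$ and $\E[t\,u_*(t)]=\kappa$. Expanding the odd functions $\Phi'(R^2,\cdot)$ and $\Psi'(0,\cdot)$, we find
\[
\hat R=\alpha\kappa R\,\E A_{q_0}+O(R^3),\qquad R=(\hat R+h)\,\E\hat A_{q_0}+O(R^3).
\]
Divide by $R$, and use $h\ge-\eps^2R$ and $R^2\le\eps^{3/2}$. This gives $\sqrt{(1+\eps)\Lambda(q_0)}\le1+O(\eps^{3/2})$, and the claim is proved.

We now solve these relations. Suppose that $\bar q<q_1/4$. Then $\zeta(q)\ge1/2$ for $q\ge q_1/2$, so eqs.~\ref{L1} and~\ref{L5} give $\Lambda(q)\le1-\frac b2(q-q_1/2)_+$. Eq.~\ref{L2} becomes $0\le-bq_1^2/16+O(q_1^3)$, which is false. Hence $q_1\le4\bar q$.

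Since $\int_{q_0}^{q_1}\zeta(q)\,dq=q_1-\bar q$, eqs.~\ref{L1} and~\ref{L4} now give
\[
\Lambda(q_0)=1+(2+o(1))\tau-(2b+o(1))\bar q .
\]
Comparison with eqs.~\ref{L5} and~\ref{L3} shows that
\[
\bar q\ge\tau/2b,\qquad q_1\le C(\tau+\rho^2).
\]
The same two equations give $\eps\le C(\rho^2+q_0^2)\le C'(\rho^2+c_0^2\eps)$. For small $c_0$, therefore, $\rho^2\ge c\,\eps$, with $c$ independent of $c_0$ and $c_-$.

If $q_1>q_0$, then eq.~\ref{L2} and the monotonicity of $\Lambda$ give $\Lambda(q_0)\ge1-Cq_1^2$. Eq.~\ref{L3} then yields $\rho^2\le Cq_1^2\le C'(c_0^2\eps+\rho^4)$. For small $c_0$ this contradicts $\rho^2\ge c\,\eps$ and $\rho=o(1)$. So $\zeta$ is a single atom, and $q_0=\bar q\ge\tau/2b$. We conclude that
\[
R^2=\rho^2q_0\ge c\,c_0\,\eps^{3/2}/2b ,
\]
which contradicts $R\le r_0$ once $c_-$ is small.
\end{proof}

By compactness, Lemma~\ref{lower} says that the potential of eq.~\ref{tau} satisfies
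\begin{equation}\label{gap}
\liminf_{N\to\infty}\frac1N\,\E\ln\frac{Z}{Z([-r_0,r_0])}>0 .
\end{equation}

The Gibbs potential $V=U$ satisfies eq.~\ref{gap} at every $\alpha>\alpha_G$, for some $r_0>0$ and without eq.~\ref{cont}. Indeed, $\E\ln(2^{-N}Z)$ is then the relative entropy of the data with respect to pure noise. By rotation invariance in the pattern index, the spectrum of the sample covariance depends on the $t^\mu$ only through $\sum_\mu(t^\mu)^2$. As in the Gaussian spiked model, $\alpha\kappa^2>1$ implies that w.h.p.\ an extreme eigenvalue lies a fixed distance outside the Marchenko--Pastur interval~\cite{BS}. For pure noise this event is exponentially unlikely, so the relative entropy is at least $cN$. On the other hand, Jensen's inequality gives
\[
\E\ln\big(2^{-N}Z([-r_0,r_0])\big)\le p\,\ln\max_{|r|\le r_0}\E e^{-U(rt+\sqrt{1-r^2}\,z)},
\]
and the last logarithm tends to zero with $r_0$.

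\medskip
The last step is to pass from Boltzmann samples to minimizers. We add narrow, deep wells to the potential, which convert entropy into energy. They play the role of the Gumbel noise in perturb-and-MAP sampling~\cite{PY}; rapidly oscillating activations also appear in~\cite{SWP}. The following lemma, applied to the two potentials just discussed, proves (c) and (d).

\begin{lemma}\label{wells}
If $V\in\V$ satisfies eq.~\ref{gap} with $r_0<1$, there is a nowhere flat $\tilde V\in\V$ whose minimizers all have $|R(\J)|>r_0$, w.h.p.
\end{lemma}

\begin{proof}
Let the limit in eq.~\ref{gap} exceed $8\delta$, with $\delta>0$. We choose $M$ large, then $\eta$ small, then $\ell$ small, all independent of $N$. Put $a=e^{-M}/M$. Let $\chi$ be smooth and $1$-periodic, with $0\le\chi\le M$. In each period let it equal $M$ on an interval of length $a$, the well, and vanish outside an interval of length $2a$. Define
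\[
\tilde V(\lambda)=V(\lambda)-\chi(\lambda/\ell),
\]
with Hamiltonian $\tilde\Ham$ and partition function $\tilde Z$.

We first bound the gain of vectors with $|R(\J)|\le r_0$. Write the part of the patterns orthogonal to $\B$ as $\sqrt{1-\eta^2}\,G'+\eta G''$, with independent copies $G',G''$. Deleting $\eta G''$ from the arguments of $V$ changes $\Ham$ by at most $C\eta N$, uniformly in $\J$, w.h.p. Given everything except $G''$, the $\lambda^\mu$ are independent Gaussians with variance at least $\eta^2(1-r_0^2)$. The mean of $e^\chi$ over a period is at most $1+2/M$, so for small $\ell$ the conditional mean of $\exp\sum_\mu\chi(\lambda^\mu/\ell)$ is at most $(1+3/M)^p$. By Markov's inequality, w.h.p.
\begin{equation}\label{bad}
\max_{|R(\J)|\le r_0}\big(-\tilde\Ham(\J)\big)\le\ln\tilde Z([-r_0,r_0])\le\ln Z([-r_0,r_0])+\delta N .
\end{equation}

Next we find a better vector. Reserve $n_0=\lceil N\ln2/M\rceil$ patterns. For large $M$ their contribution to $\Ham$ is w.h.p.\ at most $\delta N$ in absolute value, for all $\J$. Let $\Ham_0$ be the contribution of the other patterns, and sort the vectors into $O(N)$ classes according to $\lfloor\Ham_0\rfloor$. The class $S$ of largest weight satisfies $\Ham_0\le E$ on $S$, for a level $E$ with
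\[
\ln|S|-E\ge\ln Z-\delta N-O(\ln N).
\]
For small $\eta$, greedy selection gives a nonempty $S'\subset S$ with $\ln|S'|\ge\ln|S|-\delta N$ and $|R_{12}|\le1-\eta$ for distinct members. Put $n=\lfloor\ln|S'|/\ln(2/a)\rfloor$. Then $n\le n_0$, and $Mn\ge\ln|S'|-\delta N$ for large $M$.

Condition on the unreserved patterns, and consider the first $n$ reserved ones. Say that a pattern hits $\J$ if $\lambda^\mu(\J)/\ell$ lies in a well. The densities of $\lambda^\mu(\J)$, and of pairs $(\lambda^\mu(\J^1),\lambda^\mu(\J^2))$ with $|R_{12}|\le1-\eta$, depend continuously on the overlaps. They thus range over compact subsets of $L^1$. So as $\ell\to0$, the probabilities of hitting one given member of $S'$, or two given members, tend uniformly to $a$ and $a^2$.

The number of members hit by all $n$ patterns then has mean at least $|S'|(a/2)^n\ge1$. By the second moment method, it is positive with probability at least $\frac12e^{-\theta N}$, where $\theta\to0$ as $\ell\to0$. The largest number of hits received by a member of $S'$ changes by at most one when a pattern is replaced. For small $\ell$, the bounded differences inequality therefore shows that w.h.p.\ some $\J\in S'$ receives at least $n-\delta N/M$ hits. For this vector
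\[
-\tilde\Ham(\J)\ge-E-\delta N+Mn-\delta N\ge\ln Z-5\delta N-O(\ln N).
\]
By eqs.~\ref{conc}, \ref{gap} and~\ref{bad}, it beats every vector with $|R|\le r_0$ by at least $\delta N$, w.h.p.

Finally, adding $\delta'\sin\lambda$ to $\tilde V$ preserves the conclusion when $0<2\alpha\delta'<\delta$. The sets $\{\tilde V'+\delta'\cos\lambda=0\}$ for different $\delta'$ meet only in a null set. So the new potential is nowhere flat for all but countably many $\delta'$.
\end{proof}

In summary, three distinct laws meet at the onset of learning. Gibbs sampling gives an overlap of order $\eps$, the best potential gives $\eps^{3/4}$, and the best binary vector gives $\eps^{1/2}$. The last order is easy to reach if one leaves the discrete space. For $\kappa>0$, the leading eigenvector of the sample covariance has squared cosine $\eps/(b+\eps)$ with $\B$~\cite{Paul}, and its orthogonal part is isotropic. Clipping it gives the overlap ${\rm erf}\sqrt{\eps/2b}\simeq\sqrt{2\eps/\pi b}$. Relaxing the binary constraint and rounding afterwards therefore beats exact minimization of every potential in our class, by a factor that diverges as $\eps^{-1/4}$.

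We have not determined the optimal prefactor, and the theorem does not cover potentials that grow faster than linearly or depend on $N$. The potentials of Lemma~\ref{wells} are rugged, and we make no claim that they can be minimized efficiently. It would be interesting to know for which $U$ the maximum likelihood choice, $V=U$ at $T=0$, already attains the exponent $3/4$.

\end{document}
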